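# Radius Lower Bounds for Local Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A local membership query asks for the label of a point within Hamming distance $r$ of a random example. Awasthi, Feldman and Kanade (2013) showed that logarithmic radius suffices to learn sparse polynomials efficiently, and asked whether the same is true of DNF formulas. We prove lower bounds for both classes, with noiseless labels and uniform examples, at every radius sublogarithmic in the target's size $s$.

For $s$-term DNF at error $1/s$, local statistical learners need cost $s^{\Omega(\min\{(\log s)/r,\ \log\log s\})}$. A reduction from learning juntas gives the same bound, conditionally, for all algorithms. For $s$-sparse polynomials of logarithmic degree at constant error, local statistical learners need cost $s^{\Omega(\sqrt{(\log s)/r})}$. This determines their critical radius to be $\Theta(\log s)$. The DNF bounds rule out radius $O(\log n)$ when the hidden constant is independent of the formula size. They leave open radius proportional to $\log(s/\epsilon)$.

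## 1 Introduction

A learner that may choose its own questions can do much more than one that only watches. For instance, it can learn DNF formulas under the uniform distribution in polynomial time (Jackson, 1997). But its questions may bear little resemblance to real data, and a human expert may be unable to answer them. How far from the data does a learner really have to go?

Consider an inspector who passes or fails circuit boards. She can judge a board that differs from a real one in a few components. By changing components one at a time, we might hope to discover which ones matter to her. This works even if her rule is a parity of hidden components.

Now suppose she also applies some consistency checks, and fails any board that violates one. A small change to a consistent board will then be failed for a reason we already knew. If consistent boards are still common enough to affect our error, we must learn the rest of her rule without any help from queries.

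We show that a small DNF formula can implement such checks under the uniform distribution. We then give a different obstruction for sparse polynomials. There, queries do change the label, but they mix so many hidden terms that statistical estimates cannot separate them. Both obstructions persist until the radius is logarithmic in the size of the target.

### 1.1 Summary of Results

In Section 2, we define local learners and their statistical counterparts.

In Section 3, we prove an unconditional lower bound for statistical learners of DNF. It is superpolynomial at every radius $o(\log s)$, and is $s^{\Omega(\log\log s)}$ up to radius $\log s/\log\log s$.

In Section 4, we show that in the relevant dimensions local queries can be simulated exactly from random examples. This extends the bound to arbitrary algorithms under a hypothesis on juntas.

In Section 5, we show that statistical learning of sparse polynomials has polynomial cost at radius $\log s$ and superpolynomial cost at every radius $o(\log s)$.

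### 1.2 Related Work

**Algorithms.** Awasthi et al. (2013) introduced the model. They learn sparse polynomials in polynomial time with logarithmic radius. They learn uniform-distribution DNF in time $(s/\epsilon)^{O(\log\log(s/\epsilon))}$ with radius $O(\log(s/\epsilon))$. Both algorithms work by estimating expectations of local quantities.

**Lower bounds.** The same paper shows that constant radius does not help agnostic learning, and separates successive radii using cryptographically defined classes. Its agnostic reduction uses error-correcting codes, and need not keep the target inside the class being learned.

The work closest to Sections 3 and 4 is that of Bary-Weisberg, Daniely and Shalev-Shwartz (2020). They show that radius $n^{0.99}$ does not help distribution-free DNF learning. They place the examples on a repetition code and let the formula flag non-codewords. We borrow this flagging device. Their code has negligible uniform measure, so we use a few random sparse checks in the style of Gallager (1962). To our knowledge, no superpolynomial local-query lower bound was known for either of our classes with noiseless labels and uniform examples.

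**Techniques.** Statistical queries are due to Kearns (1998), and the orthogonality argument in Section 3 follows Blum et al. (1994). Section 5 draws on the principle that low-order moments can conceal a secret from statistical queries (Diakonikolas, Kane and Stewart, 2017). It also uses a compression argument of the kind used by Gennaro and Trevisan (2000).

## 2 Problem Setting

Examples are uniform on $\{0,1\}^n$. Addition of points is modulo two, $\log$ is base two, and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The *view* of a target $f$ at $x$ is
$$\mathrm{view}_f(x)=\big(f(x+e)\big)_{|e|\le r}.$$

An *$r$-local learner* draws random examples $x$ and may query entries of their views. Its running time also bounds the time to evaluate its hypothesis.

An *$r$-local statistical learner* interacts as follows.

> For round $i\in\{1,\dots,Q\}$:
> 1. The learner chooses a measurable function $\phi_i$ with values in $[-1,1]$.
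> 2. It receives a number within $\tau$ of $\mathbb E_x\,\phi_i(x,\mathrm{view}_f(x))$.

Its *cost* is $Q/\tau^2$, where $Q\ge1$ and $\tau\le1$. Each query may inspect the entire view and use unlimited computation. All learners must succeed with probability at least $2/3$. Irrelevant variables can be simulated, so a lower bound in dimension $m$ also holds in larger dimensions.

**Objective 1 (DNF).** Given a DNF $f$ with at most $s$ terms, find $h$ with $\Pr[h\ne f]\le\epsilon$.

**Objective 2 (Sparse polynomials).** Let $\mathcal P(n,s)$ be the class of real multilinear polynomials on $\{0,1\}^n$ with at most $s$ monomials, degree at most $\log s$, and coefficients of magnitude at most $s$. Given $f\in\mathcal P(n,s)$, find $h$ with $\mathbb E(h-f)^2\le\epsilon$.

### 2.1 Illustrative example

Split $m=\lambda w$ variables into $\lambda$ blocks of size $w=2^\ell-1$. Let $f(x)=1$ if any block lies outside the Hamming code. Otherwise, let $f(x)$ be a hidden parity of $w$ of the $m$ variables.

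Each check involves at most $w$ variables, so $f$ has at most $(\lambda\ell+1)2^{w}$ terms. A ball of radius one contains at most one codeword, so its view gives at most one value of the parity. Yet codewords make up a $(w+1)^{-\lambda}$ fraction of the cube. For fixed $\lambda$, even inverse-polylogarithmic error therefore requires distinguishing at least $\lambda^w/(w+1)^\lambda$ parities. The formula size is only about $2^w$.

## 3 Statistical Learning of DNF

Throughout Sections 3 and 4, $\lambda\ge2$, $w$, and $1\le r\le w/2$ are integers, and
$$m=\lambda w,\qquad q=\big\lceil 5\lambda\ln(2m)+5r\ln(em/r)\big\rceil. \tag{1}$$

**Lemma 1.** *Let each row of $H\in\mathbb F_2^{q\times m}$ be the sum of $w$ uniformly random unit vectors, all independent. With probability at least $1/2$, the kernel of $H$ has minimum distance greater than $2r$.*

**Theorem 1.** *Every $r$-local statistical learner for DNF with $(q+1)2^w$ terms on $m$ variables, at error $2^{-q-3}$, has cost at least $\lambda^w2^{-q-1}-1$.*

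*Proof idea.* Replace the Hamming checks in the example by $H$. Every query then reduces to a correlation between the hidden parity and a bounded function on $\ker H$. Such a function correlates with few parities. Complete proofs of all results are in the appendix.

**Corollary 1.** *There is a constant $C$ such that the following hold for $r$-local statistical learners of $s$-term DNF, for large $s$ and $n\ge\log^2s$.*

*(a) If $1\le r\le(\log s)/C$, then error $1/s$ requires cost*
$$s^{\Omega(\min\{(\log s)/r,\ \log\log s\})}.$$

*(b) If $r$ and $A\ge14(r+1)$ are constants, then error $(\log s)^{-A}$ requires cost $s^{\Omega(\log A)}$.*

In particular, no fixed radius $C'\log n$ admits cost $\mathrm{poly}(n,s,1/\epsilon)$. For $s=n^c$, the exponent in (a) grows without bound with $c$.

## 4 General Learning of DNF

The checks also let us remove queries from an arbitrary algorithm.

**Theorem 2.** *Suppose an $r$-local learner learns DNF with $s+q2^w$ terms on $m$ variables to error $\epsilon2^{-q}$ in time $T$. Then $s$-term DNF on $m$ variables can be learned to error $2\epsilon$ from random examples alone, in time $T\cdot\mathrm{poly}(2^q,m,1/\epsilon)$.*

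> **Algorithm 1: Simulating an example and its view**
>
> **Input:** $H$, a syndrome $b\in\mathrm{Im}\,H$, and random examples of $g$.
> 1. Draw $u$ uniformly. Look for $e$ with $|e|\le r$ and $He=Hu+b$.
> 2. If there is none, return $u$ with the all-ones view.
> 3. Otherwise, draw examples $(c,g(c))$ until $Hc=b$.
> 4. Return $c+e$, with label $g(c)$ at $c$ and label $1$ elsewhere in its view.

*Proof idea.* Algorithm 1 exactly simulates the DNF $g(x)\vee[Hx\ne b]$. We learn this formula for each $b$ and combine the hypotheses.

A $k$-junta is a function of at most $k$ variables. We use the following assumption.

**Junta hypothesis.** There is $c>0$ such that every algorithm learning $k$-juntas on $\lambda k$ variables to error $1/4$ from uniform examples takes time at least $\lambda^{ck}$, for all large $k$ and all $2\le\lambda\le\sqrt k$.

This says that exhaustive search for the relevant variables is optimal up to a constant in the exponent. The algorithms of Mossel, O'Donnell and Servedio (2004) and Valiant (2015) improve only that constant. The hypothesis is unproved, and it concerns larger $k$ than the commonly studied logarithmic range.

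**Corollary 2.** *Under the junta hypothesis, the bound of Corollary 1(a) holds for the running time of every $r$-local learner, for a suitable $C$ and $\log^2s\le n\le s$.*

## 5 Sparse Polynomials

Multiplying a polynomial by the indicator of our code can destroy its sparsity. We therefore need a different construction.

**Theorem 3.** *(a) At radius $\lfloor\log s\rfloor$, the class $\mathcal P(n,s)$ has a local statistical learner of cost $\mathrm{poly}(n,s,1/\epsilon)$.*

*(b) There is a constant $C$ such that, for $1\le r\le(\log s)/C$ and $n\ge s$, every $r$-local statistical learner for $\mathcal P(n,s)$ at error $1/4$ has cost*
$$s^{\Omega(\sqrt{(\log s)/r})}.$$
*This holds even for targets with $\mathbb Ef^2\le4$.*

Part (a) is a special case of the algorithm of Awasthi et al. (2013). We include it to show that both bounds hold in the same model.

*Proof idea for (b).* The target is a sum of $t$ random parities with Gaussian coefficients. When $r$ is sublogarithmic, a view consists of only $t^{o(1)}$ linear measurements of the coefficients. The proof has three steps.

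1. Views at distant points are almost independent. Hence the part of a query that has high Hermite degree in the view averages out.
2. The low-degree part can be answered from a short table of moments, unless the query has guessed a product of a few hidden parities.
3. Whenever such a guess occurs, we reveal the terms involved. A counting argument shows that this happens rarely.

The entire interaction then has a description of at most $t^{1/20}$ bits. That is too little to approximate $t$ independent coefficients.

## 6 Discussion

For statistical learning of $\mathcal P(n,s)$, our results determine the necessary radius up to a constant factor. This lower bound uses real coefficients, and we do not extend it to arbitrary algorithms.

For DNF, we stop short of the full question of Awasthi et al. Polynomial-time learning at radius $\Theta(\log(s/\epsilon))$ remains possible. Our construction cannot exclude it: when $w\le r\le m/2$, sphere packing forces $2^q\ge\binom mw$, so the accuracy parameter already pays for exhaustive search. Our DNF bounds also need vanishing error, and leave constant error open.

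## 7 Appendix

### 7.1 Statistical Learning of DNF

**Proof of Lemma 1.** Fix a vector of weight $1\le j\le2r\le m/2$. A row is orthogonal to it with probability
$$\frac{1+(1-2j/m)^w}{2}\le\frac{1+e^{-2j/\lambda}}2\le e^{-0.4\min\{1,\,j/\lambda\}}.$$
The last step uses convexity, which gives $(1+e^{-2u})/2\le1-0.43u$ on $[0,1]$. The expected number of such vectors in the kernel is therefore at most
$$\Big[(1+e^{-0.4q/\lambda})^m-1\Big]+\Big(\frac{em}{2r}\Big)^{2r}e^{-0.4q}\le\big(e^{1/(4m)}-1\big)+4^{-r}<\frac12. \qquad\blacksquare$$

**Proof of Theorem 1.** Fix $H$ as in Lemma 1 and let $\Gamma=\ker H$. For $|S|=w$, define
$$f_S(x)=[Hx\ne0]\vee[\chi_S(x)=-1].$$
This is an OR of $q+1$ functions of at most $w$ variables each, so it has at most $(q+1)2^w$ terms.

Two parities agree on $\Gamma$ exactly when their index vectors differ by an element of the row space of $H$. We can therefore choose $M\ge\binom mw2^{-q}\ge\lambda^w2^{-q}$ sets whose parities are orthonormal on $\Gamma$. Draw the target uniformly from these.

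Fix a query $\phi$. If the ball around $x$ contains no codeword, then $\phi(x,\mathrm{view}_{f_S}(x))$ does not depend on $S$. Otherwise the ball contains exactly one codeword $c$. The value is then $A(x)+B(x)\chi_S(c)$, where $A,B$ do not depend on $S$ and $|B|\le1$. The balls around codewords are disjoint and of equal size, so
$$\mathbb E_x\,\phi(x,\mathrm{view}_{f_S}(x))=a_\phi+\mathbb E_{c\in\Gamma}[\psi_\phi(c)\chi_S(c)]$$
for some $a_\phi$ and $|\psi_\phi|\le1$ independent of $S$. By Bessel's inequality, $a_\phi$ is a valid answer for all but $\tau^{-2}$ targets.

Let the oracle answer $a_\phi$ whenever this is valid, and fix the learner's coins. All but $Q\tau^{-2}$ targets produce the same transcript and the same hypothesis. Distinct targets disagree on half of $\Gamma$, a set of measure at least $2^{-q-1}$. So this hypothesis has error at most $2^{-q-3}$ for at most one of them. Hence $(Q\tau^{-2}+1)/M\ge2/3$. $\blacksquare$

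**Proof of Corollary 1.** Let $w=\lfloor(\log s)/2\rfloor$.

For (a), put $L=w/r$ and $\lambda=\lfloor\min\{\sqrt w,e^{L/20}\}\rfloor$. Choose $C$ so that $L\ge200$. By (1),
$$q\le o(w)+\frac{5w}{L}\ln(e\lambda L)\le o(w)+\frac w4+\frac{5w\ln(eL)}L\le\frac w2.$$
Thus $m\le\log^2s$, $(q+1)2^w\le s$ and $2^{-q-3}\ge1/s$. Theorem 1 gives cost $\lambda^{\Omega(w)}$, which is the stated bound.

For (b), put $\lambda=\lfloor A/7\rfloor$. Then
$$q\le5(\lambda+r)\ln w+O(1)\le0.75A\log w+O(1).$$
So $2^{-q-3}\ge(\log s)^{-A}$ for large $s$, and Theorem 1 again applies. $\blacksquare$

### 7.2 General Learning of DNF

**Proof of Theorem 2.** By (1), at most $2^q$ vectors have weight at most $2r$. We can therefore sample $H$, verify its distance, and tabulate the syndromes of vectors of weight at most $r$, in expected time $\mathrm{poly}(2^q,m)$.

Let $g$ be the target and fix $b\in\mathrm{Im}\,H$. The function $f_b=g\vee[Hx\ne b]$ is a DNF with at most $s+q2^w$ terms.

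Conditional on $Hu$, the point returned by Algorithm 1 is uniform among points with that syndrome. It is therefore uniform on the cube. In step 2, its ball misses the coset $\{Hx=b\}$. In step 4, its ball meets that coset only at $c$, by the distance guarantee. In both cases the returned view is exactly that of $f_b$. Each call uses at most $2^q$ examples in expectation.

For each $b$, run the local learner $O(q)$ times. With probability at least $0.95$, every $b$ gets a candidate with error at most $\epsilon2^{-q}$ against $f_b$. Each coset has measure at least $2^{-q}$, so this candidate has conditional error at most $\epsilon$ against $g$ on the coset.

Draw $O(q/\epsilon^2)$ fresh examples in each coset. With probability at least $0.95$, they estimate all conditional errors within $\epsilon/2$. Let $h_b$ be the candidate with the smallest estimate. Then $h(x)=h_{Hx}(x)$ has error at most $2\epsilon$. Stopping after a sufficiently large multiple of the expected running time leaves success probability at least $2/3$. $\blacksquare$

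**Proof of Corollary 2.** Use the parameters of Corollary 1(a). A $w$-junta is a DNF with at most $2^w$ terms. Theorem 2 with $\epsilon=1/8$ turns a local learner of time $T$ into a learner for $w$-juntas on $\lambda w$ variables of time $T\cdot2^{O(w)}$. Hence $T\ge\lambda^{cw}2^{-O(w)}$. This is $\lambda^{\Omega(w)}$ once $C$ and $s$ are large enough. $\blacksquare$

### 7.3 Sparse Polynomials

**Proof of Theorem 3(a).** For $|A|\le\log s$, the discrete derivative $\partial_Af(x)$ is determined by the view. It vanishes identically unless $A$ is contained in a monomial of $f$. In that case it is a nonzero multilinear polynomial of degree at most $\log s$, so it is nonzero with probability at least $1/s$. One query of tolerance $1/(3s)$ distinguishes the cases.

The sets contained in monomials form a downward-closed family of size at most $s^2$. Growing sets one element at a time finds this family with $O(ns^2)$ queries. It contains the Fourier support of $f$. Since $|f|\le s^2$, queries of tolerance $\sqrt\epsilon/s^3$ estimate each Fourier coefficient within $\sqrt\epsilon/s$. Parseval's identity finishes the proof. $\blacksquare$

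The rest of this section proves part (b).

**Parameters.** Set
$$w=\lfloor(\log s)/33\rfloor,\quad t=2^w,\quad L=w/r,\quad p=\lfloor\sqrt L/20\rfloor,\quad\lambda=4^p,\quad m=16\lambda w.$$
By choosing $C$ large, we may assume that $L$ and $w\ge L$ exceed any required constant. In particular $p\ge2$. All $o(1)$ terms tend to zero as $w\to\infty$, uniformly in $r$.

A view has $N=\sum_{i\le r}\binom mi\le(16e\lambda L)^r$ entries. Since $p(2p+\log(88L))\le L/100$, we have
$$(N+1)^p\le t^{1/100},\qquad\max\{m,\lambda^r\}\le N. \tag{2}$$

We will defeat every learner with $Q\le t^p$ and $\tau\ge t^{-p/14}$. This shows that the cost is at least $t^{p/7}$, as required. Fix the learner's coins. We may assume that it stops within $Q$ queries on every sequence of answers.

**The target.** Draw independent sets $S_1,\dots,S_t\subseteq[m]$, including each coordinate independently with probability $\beta=1/\lambda$. Independently draw $\gamma\sim\mathcal N(0,I_t)$. Let
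$$f=t^{-1/2}\sum_{j=1}^t\gamma_j\chi_{S_j}.$$

For $S\subseteq[m]$, let $u(S)\in\mathbb R^N$ have entries
$$u_A(S)=\prod_{i\in A}\frac{\mathbf 1[i\in S]-\beta}{\sqrt{\beta(1-\beta)}},\qquad|A|\le r.$$
These form an orthonormal basis for the polynomials of degree at most $r$ in the indicators of $S$. Define
$$\Sigma_z=\frac1t\sum_j\chi_{S_j}(z)\,u(S_j)u(S_j)^T,\qquad\Sigma=\Sigma_0.$$

**Lemma 2.** *With probability $1-o(1)$, the sets $S_j$ are distinct, their sizes lie in $[8w,32w]$, $\|\Sigma-I\|\le1/2$, and*
$$\|\Sigma^{-1/2}\Sigma_z\Sigma^{-1/2}\|\le t^{-1/3}\quad\text{for all }|z|\ge m/4.$$

*Proof.* Each size has mean $16w$. By Chernoff bounds, it leaves the interval with probability at most $2e^{-2w}=o(1/t)$. Also,
$$\Pr[S_j=S]\le\lambda^{-8w}=t^{-16p}\quad\text{whenever }|S|\ge8w, \tag{3}$$
which gives distinctness.

We have $\mathbb E\Sigma=I$. Each entry $(A,A')$ of $\mathbb E\Sigma_z$ factors over coordinates. Coordinates in the support of $z$ and outside $A\cup A'$ contribute $1-2\beta$. All other factors have magnitude at most one. For $|z|\ge m/4$, the entry thus has magnitude at most $(1-2\beta)^{m/4-2r}\le e^{-4w}$.

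The summands in each entry are bounded by $\lambda^r\le t^{1/100}$. By Hoeffding's inequality and (2), with probability $1-o(1)$ all $2^mN^2$ entries are within $t^{-2/5}$ of their means. Then $\|\Sigma-I\|\le t^{-0.39}$, and $\|\Sigma_z\|\le2t^{-0.39}$ for $|z|\ge m/4$. $\blacksquare$

We also have $\|\gamma\|\le2\sqrt t$ with probability $1-o(1)$. On these events $\mathbb Ef^2\le4$. Expanding $\chi_S=\prod_{i\in S}(1-2x_i)$ gives at most $2^{33w}$ monomials, each of degree at most $32w$ and with coefficient at most $2^{33w}$ in magnitude. So $f\in\mathcal P(m,s)$, and $m\le s$ by (2).

**Views as Gaussian vectors.** Put
$$a_j=(t\Sigma)^{-1/2}u(S_j),\qquad G(x)=\sum_j\gamma_j\chi_{S_j}(x)a_j.$$
For fixed sets, $\sum_ja_ja_j^T=I$, so each $G(x)$ is a standard Gaussian vector. The cross-covariance of $G(x)$ and $G(y)$ is $\Sigma^{-1/2}\Sigma_{x+y}\Sigma^{-1/2}$.

For $|e|\le r$, the map $S\mapsto\chi_S(e)$ has degree at most $r$. It therefore equals $\langle l_e,u(S)\rangle$ for a fixed vector $l_e$. Consequently,
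$$f(x+e)=\langle l_e,\Sigma^{1/2}G(x)\rangle.$$
Given $\Sigma$, we may thus regard each query as a function $\phi(x,G(x))$, with $|\phi(x,g)|\le1$ for all $g\in\mathbb R^N$.

Split $\phi=\phi^{\le}+\phi^{>}$ at degree $p$ in the orthonormal Hermite basis:
$$\phi^\le(x,g)=\sum_{|\alpha|\le p}c_\alpha(x)H_\alpha(g),\qquad\sum_\alpha c_\alpha(x)^2\le1.$$

**Lemma 3.** *Fix sets satisfying Lemma 2, and fix a query $\phi$. Then*
$$\Pr_\gamma\Big[\,\big|\mathbb E_x\phi^>(x,G(x))\big|>t^{-p/13}\Big]\le2^{-t^{1/12}}.$$

*Proof.* Let $U_\rho h(y)=\mathbb Eh(\rho y+\sqrt{1-\rho^2}Z)$, with $Z$ standard Gaussian. This operator contracts every $L^k$ norm, $k\ge1$, and multiplies Hermite degree $d$ by $\rho^d$. Gaussian hypercontractivity (Nelson, 1973) states that $\|U_{1/\sqrt{D-1}}h\|_D\le\|h\|_2$ for $D\ge2$.

Choose an even integer $D\in[t^{1/12},2t^{1/12}]$. Let $\eta=Dt^{-1/3}$ and $h_x=\phi^>(x,\cdot)$. Hypercontractivity gives
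$$\|U_{\sqrt\eta}h_x\|_D\le(\eta D)^{p/2}\le a:=(4t^{-1/6})^{p/2},$$
$$\|h_x\|_D\le1+\|\phi^\le(x,\cdot)\|_D\le b:=2D^{p/2}.$$

By the Gilbert–Varshamov bound, there is a linear code of length $m$, distance at least $m/4$, and size at least $2^{m/6}$. Let $\Gamma$ be one of its cosets. Take $x_1,\dots,x_D\in\Gamma$, and let $k_y$ be the multiplicity of each distinct point $y$ among them.

The vectors $G(y)$ have joint covariance $I+E$, where $E$ has zero diagonal blocks. By Lemma 2, $\|E\|\le\eta$. So their joint law is that of
$$\sqrt\eta\,W_y+\sqrt{1-\eta}\,Z_y.$$
Here the $Z_y$ are independent standard Gaussians, and $W$ is an independent Gaussian with covariance $I+E/\eta\succeq0$. Each $W_y$ is standard. Integrating out the $Z_y$ and applying Hölder's inequality gives
$$\Big|\mathbb E_\gamma\prod_{i}h_{x_i}(G(x_i))\Big|\le\prod_y\big\|U_{\sqrt\eta}(h_y^{k_y})\big\|_{D/k_y}.$$
A factor with $k_y=1$ is at most $a$. Any other factor is at most $b^{k_y}$.

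Let $R$ count the positions that repeat an earlier point. At most $2R$ positions hold points of multiplicity above one, so the product is at most $a^D(b/a)^{2R}$. For independent uniform $x_i\in\Gamma$, each position is a repeat with conditional probability at most $D/|\Gamma|$. Hence
$$\mathbb E_\gamma\big(\mathbb E_{x\in\Gamma}h_x(G(x))\big)^D\le a^D\Big(1+\frac{D(b/a)^2}{|\Gamma|}\Big)^D\le(2a)^D,$$
where we used $D(b/a)^2\le t^{5p}\le2^{m/6}$.

Averaging over cosets with Minkowski's inequality gives $\|\mathbb E_xh_x(G(x))\|_D\le2a$. Since $4a\le t^{-p/13}$, Markov's inequality proves the lemma. $\blacksquare$

**The oracle.** Call $W\subseteq[m]$ *heavy* for a query if the vector $\hat c(W)=(\mathbb E_xc_\alpha(x)\chi_W(x))_\alpha$ has norm above $t^{-4p}$. By Parseval's identity, at most $t^{8p}$ sets are heavy. For $K\subseteq[t]$, let $S_K$ be the symmetric difference of the sets $S_j$, $j\in K$.

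> **Algorithm 2: Answering from a short record**
>
> Start the record with a *header*. It contains $\Sigma$ exactly, and the rounded tensors $P_d=\sum_j(\gamma_ja_j)^{\otimes d}$ for $d\le p$. Set $J=\emptyset$.
>
> On query number $i$:
> 1. While some $K\not\subseteq J$ with $|K|\le p$ has $S_K$ heavy, *expose* the first such $K$. That is, add its elements to $J$, and record $i$, $K$, and the sets $S_j$ and rounded coefficients $\gamma_j$ for $j\in K$.
> 2. With $\xi_j$ independent uniform signs, compute from the record and return
> $$\mathbb E_{x,\xi}\ \phi^\le\Big(x,\ \sum_{j\in J}\gamma_j\chi_{S_j}(x)a_j+\sum_{j\notin J}\gamma_j\xi_ja_j\Big). \tag{4}$$

We check that the record suffices for step 2. Expression (4) depends on the second sum only through its moments of order at most $p$. The $d$-th cumulant tensor of that sum is
$$\kappa_d\Big(P_d-\sum_{j\in J}(\gamma_ja_j)^{\otimes d}\Big),$$
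where $\kappa_d$, of magnitude $d^{O(d)}$, is the $d$-th cumulant of a random sign.

By the moment–cumulant formula, (4) is a polynomial of degree at most $p$ in the entries of the $P_d$ and the $\gamma_j$, $j\in J$. Its coefficients are determined by the query, $\Sigma$, and the exposed sets. Their absolute values sum to at most $2^{\mathrm{poly}(w)}$, because $p\le w$, $N\le t$, $|c_\alpha|\le1$ and $\|a_j\|\le1$. When $\|\gamma\|\le2\sqrt t$, its arguments are also at most $2^{\mathrm{poly}(w)}$. Rounding each to $\mathrm{poly}(w)$ bits therefore changes (4) by at most $t^{-p}$.

The matrix $\Sigma$ is determined by the counts $|\{j:A\subseteq S_j\}|$ for $|A|\le2r$, of which there are at most $N^2$. By (2), the header fits in $t^{1/50}$ bits.

**Lemma 4.** *If $\|\gamma\|\le2\sqrt t$, then (4) is within $t^{-p}$ of $\mathbb E_x\phi^\le(x,G(x))$.*

*Proof.* For $\xi\in\{\pm1\}^t$, expand
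$$H_\alpha\Big(\sum_j\gamma_j\xi_ja_j\Big)=\sum_{|K|\le p}e_{\alpha,K}\prod_{j\in K}\xi_j.$$
Each coordinate of the argument has magnitude at most $\|\gamma\|$, since $\sum_ja_ja_j^T=I$. The normalized Hermite polynomial of degree $d$ satisfies $|H_d(y)|\le(1+|y|)^d$. Thus $|e_{\alpha,K}|\le t^p$.

The two quantities in the lemma differ by
$$\sum_{K\not\subseteq J,\ |K|\le p}\ \sum_\alpha e_{\alpha,K}\,\hat c_\alpha(S_K).$$
After step 1, none of these $S_K$ is heavy. There are at most $t^p$ such sets $K$, and at most $t$ indices $\alpha$. By Cauchy–Schwarz, the difference is at most $t^p\cdot t^{p+1/2}\cdot t^{-4p}\le t^{-p}$. $\blacksquare$

**Lemma 5.** *With probability $1-o(1)$, the final record has at most $t^{1/20}$ bits.*

*Proof.* Let $k=\lceil t^{1/50}\rceil$. Fix a possible header. Also fix a possible schedule $(i_1,K_1),\dots,(i_k,K_k)$ of the first $k$ exposures, so that each $K_a$ contains an index absent from the earlier ones. There are at most $2^{t^{1/50}}$ headers and $(Qt^p)^k\le t^{2pk}$ schedules.

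Without conditioning on either being correct, simulate the learner using this header and this schedule. Query $i_a$ and its heavy sets then depend only on the pairs $(S_j,\gamma_j)$ with $j\in K_1\cup\dots\cup K_{a-1}$.

Choose a new index $j\in K_a$. Condition on those earlier pairs and on the other sets indexed by $K_a$. At most $t^{8p}$ values of $S_j$ make $S_{K_a}$ heavy. By (3), the probability that $|S_j|\ge8w$ and $S_{K_a}$ is heavy is at most $t^{-8p}$. All $k$ of these events thus occur with probability at most $t^{-8pk}$.

Suppose the real run makes $k$ exposures, its sets satisfy Lemma 2, and $\|\gamma\|\le2\sqrt t$. Then these $k$ events occur for its own header and schedule. By a union bound, this has probability at most $2^{t^{1/50}}t^{-6pk}=o(1)$.

Each exposure takes $m\cdot\mathrm{poly}(w)$ bits. By (2), the header and fewer than $k$ exposures take at most $t^{1/20}$ bits. $\blacksquare$

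**Proof of Theorem 3(b).** A record determines all the answers, and hence all the queries and the final hypothesis. Records of at most $t^{1/20}$ bits therefore generate at most $2^{t^{1/20}+1}$ hypotheses, and at most $t^p$ times as many queries. These collections do not depend on the target.

Fix sets satisfying Lemma 2. By Lemma 3 and a union bound, with probability $1-o(1)$ every query in the collection satisfies $|\mathbb E_x\phi^>(x,G(x))|\le t^{-p/13}$. By Lemmas 4 and 5, with probability $1-o(1)$ every answer of Algorithm 2 then has error at most
$$t^{-p/13}+2t^{-p}\le\tau.$$
So the run coincides with a run against a valid oracle, namely the one that uses these answers whenever they are valid and the exact expectation otherwise.

It remains to bound the accuracy of the hypothesis. Fix $h$ in the collection, and put $y_j=\sqrt t\,\hat h(S_j)$. Since the sets are distinct, Parseval's identity gives $\mathbb E(f-h)^2\ge\|\gamma-y\|^2/t$. For every $y_j$, we have $\mathbb E\exp(-\tfrac32(\gamma_j-y_j)^2)\le\tfrac12$. Hence
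$$\Pr_\gamma\big[\mathbb E(f-h)^2\le1/4\big]\le e^{3t/8}2^{-t}\le e^{-0.3t}.$$
By a union bound, with probability $1-o(1)$ no hypothesis in the collection has error at most $1/4$.

For every setting of its coins, the learner thus fails on the random target with probability $1-o(1)$. Averaging over the coins, some $f\in\mathcal P(m,s)$ with $\mathbb Ef^2\le4$ makes it succeed with probability below $2/3$. $\blacksquare$
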